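# STABILITY OF DIRECTIONAL OPENNESS FOR NONCONVEX SETS OF DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study which directions are needed to solve a perturbed inclusion when the original map is open with respect to an arbitrary closed set of directions $L$. The maps act between Banach spaces and have locally closed graphs, the openness constant is $\alpha$, and the perturbation is directionally Aubin continuous with constant $\beta<\alpha$. The set $L$ can always be kept if and only if $\operatorname{cone}L$ is convex. For set-valued maps from a finite dimensional space to $\mathbb R$, perturbed by Lipschitz functions, the least closed set of directions that always works consists of the unit vectors in $\operatorname{cone}L+\frac{\beta}{\alpha}\operatorname{conv}(L\cup\{0\})$. For general maps defined on a Hilbert space, it suffices to widen $L$ by any angle larger than $\arcsin(\beta/\alpha)$ if $\beta/\alpha\le1/\sqrt2$, and larger than $\arccos(\alpha/(2\beta))$ if $1/\sqrt2\le\beta/\alpha\le\sqrt3/2$. Both values are optimal. For larger ratios we give upper and lower bounds.

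**Key words:** *directional openness, sum stability, nonconvex cones, Lyusternik–Graves theorem, parallel pursuit*

**Mathematics Subject Classification:** *49J53, 47H04, 47H10*

## 1 Introduction and Preliminaries

By the Lyusternik–Graves theorem, a map that is open at rate $\alpha$ remains open, at rate $\alpha-\beta$, after a $\beta$-Lipschitz perturbation (see [5] and, for set-valued perturbations, [15]). When the variable may move only along a set of directions $L$, the corresponding property is the directional openness of [7], which is a basic tool in the study of directional efficiency [2]. Its characterizations and its stability have been investigated under convexity assumptions on the cones of directions in [3] and [4]. A related notion, based on conic neighborhoods of one direction, is treated in [13]. The recent fixed point theorems of [9] allow arbitrary $L$ and estimate the distance to a solution.

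Extending a result of [8], Maxim [11] introduced a directional openness that also involves the ordering cone. The sum theorems stated there have the constant $2^{-1}(\alpha-\beta)$, a convex cone of output directions and an arbitrary closed set $L$ of input directions. Nonconvex sets $L$ are natural, since they describe, for instance, corrections that change only a few coordinates. However, a perturbed inclusion is solved by successive corrections, and their sum may leave $\operatorname{cone}L$. This suggests the question of the present paper: *with respect to which directions is the sum open?*

It turns out that the output directions need no convexity and that the factor $2^{-1}$ can be removed. On the other hand, $L$ must in general be enlarged as soon as $\operatorname{cone}L$ is not convex. We identify the least enlargement for scalar maps on finite dimensional spaces with single-valued perturbations. For general maps on Hilbert spaces we find its optimal angle when $\beta/\alpha\le\sqrt3/2$.

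Section 2 replaces the usual iteration by a pursuit strategy that controls the direction of the solution. Section 3 contains the sum theorem. In Section 4 we construct maps for which the solutions of the perturbed inclusion are forced onto a prescribed ray, and we deduce the converse results.

In what follows, $X$ and $Y$ are real Banach spaces, $B(x,r)$ is an open ball and $S_X$ is the unit sphere. The sets $L\subset S_X$ and $M\subset S_Y$ are nonempty and closed, and $\operatorname{cone}L=\{tl\mid t\ge0,\ l\in L\}$. The cone $K\subset Y$ is closed and convex, possibly $\{0\}$. The graph of $F:X\rightrightarrows Y$ is denoted by $\operatorname{Gr}F$. The next notions are those of [11], with (ii) in the form used in the proof of [11, Theorem 3.3].

**Definition 1.1.** Let $F,G:X\rightrightarrows Y$ and $\alpha,\beta,\gamma>0$.

(i) $F$ is $(\alpha,\gamma)$-directionally open at $(x,y)\in\operatorname{Gr}F$ with respect to $(L,M)$ and $K$ if there is $\varepsilon\in(0,\infty]$, called a radius of openness, such that for all $\rho\in(0,\varepsilon)$,
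$$B(y,\alpha\rho)\cap(y-\operatorname{cone}M)\subset F\big(B(x,\rho)\cap(x+\operatorname{cone}L)\big)+K\cap B(0,\gamma\rho).$$
When $M=S_Y$ and $K=\{0\}$, we simply say that $F$ is $\alpha$-open with respect to $L$.

(ii) $G$ is $\beta$-directionally Aubin continuous at $(x,z)\in\operatorname{Gr}G$ with respect to $S_X$ and $M$ if there is $\varepsilon>0$ such that for all $\tau\in(0,\varepsilon)$,
$$B(x,\tau)\subset G^{-1}\big(B(z,\beta\tau)\cap(z+\operatorname{cone}M)\big).$$

(iii) The pair $(F,G)$ is locally sum-stable around $(\overline x,\overline y,\overline z)$ if for each $\varepsilon>0$, every $(x,w)\in\operatorname{Gr}(F+G)$ sufficiently close to $(\overline x,\overline y+\overline z)$ satisfies $w\in F(x)\cap B(\overline y,\varepsilon)+G(x)\cap B(\overline z,\varepsilon)$.

Properties (i) and (ii) hold *around* a point if they hold with a common $\varepsilon$ at all nearby points of the graph.

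We use two kinds of enlargements of $L$. Put $W:=\operatorname{cl}\operatorname{conv}(L\cup\{0\})$ and
$$L_t:=S_X\cap\operatorname{cl}(\operatorname{cone}L+tW)\quad(t>0),\qquad L_\infty:=S_X\cap\operatorname{cl}\operatorname{conv}\operatorname{cone}L .$$
These sets increase with $t$, and they all equal $L$ if $\operatorname{cone}L$ is convex. If $X$ is a Hilbert space and $\psi\ge0$, we also put
$$L^\psi:=\Big\{n\in S_X\ \Big|\ \arccos\sup_{l\in L}\langle n,l\rangle\le\psi\Big\}.$$
The relevant angles are given by two continuous increasing functions on $(0,1)$:
$$\Theta_0(q):=\begin{cases}\arcsin q,&q\le1/\sqrt2,\\ \arccos\frac1{2q},&q\ge1/\sqrt2,\end{cases}\qquad 
\Theta(q):=\begin{cases}\Theta_0(q),&q\le\sqrt3/2,\\ \arctan\big((1-q^2)^{-1/4}\big),&q\ge\sqrt3/2.\end{cases}$$
Notice that $\Theta_0<\pi/3$ and $\Theta<\pi/2$.

## 2 Localization of Solutions Based on Parallel Pursuit

To solve $w\in F(x)+G(x)$ we consider pairs $(p,e)$ with $w\in F(e)+G(p)$. If $p$ is moved, this relation can be restored by a shorter move of $e$. Thus $p$ acts as a pursuer, $e$ as a slower evader, and a capture point is a solution. We first study this situation abstractly.

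In this section $(\Sigma,d)$ is a complete metric space, $Z$ is a Banach space, $p:\Sigma\to Z$ and $e:\Sigma\to X$ are continuous, $\sigma_0\in\Sigma$ and $c,R>0$.

**Definition 2.1.** A point $\sigma'\in\Sigma$ is a *response* at $\sigma\in\Sigma$ to the step $h\in Z$ if
$$p(\sigma')=p(\sigma)+h,\qquad e(\sigma')-e(\sigma)\in c\|h\|W,\qquad d(\sigma,\sigma')\le\|h\|.$$
We say that condition (S) holds if, at each $\sigma\in B(\sigma_0,R)$, all sufficiently small steps have a response.

The first lemma is a standard maximality argument in the spirit of [1].

**Lemma 2.2.** *Under (S), a step $h$ has a response at $\sigma$ whenever $d(\sigma_0,\sigma)+\|h\|<R$.*

*Proof.* On $[0,1]\times\Sigma$ write $(t,\sigma')\preceq(t',\sigma'')$ if $t\le t'$ and $\sigma''$ is a response at $\sigma'$ to $(t'-t)h$. This relation is reflexive, and it is transitive because $W$ is convex. Starting from $(0,\sigma)$, choose an increasing sequence $(t_i,\sigma^i)$ in which $t_{i+1}-t_i$ is at least half the supremum of the increments possible from $(t_i,\sigma^i)$.

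The sequence is Cauchy. Since $W$ is closed, its limit $(t,\sigma^\infty)$ dominates every term, and in particular $\sigma^\infty\in B(\sigma_0,R)$. If $t<1$, then (S) provides a pair $(t+\eta,\sigma')\succeq(t,\sigma^\infty)$ with $\eta>0$. This forces $t_{i+1}-t_i\ge\eta/2$ for all $i$, which is impossible. Hence $t=1$. □

**Lemma 2.3.** *Suppose that (S) holds, $Z=X$, $p(\sigma_0)=0$ and $c<q<1$. Put $a:=e(\sigma_0)$ and suppose that $\|a\|<(1-q)R$. Then there are $\sigma\in\Sigma$ and $\ell\ge0$ such that $p(\sigma)=e(\sigma)=:x$ and*
$$\|x\|\le\ell\le\frac{\|a\|}{1-q},\qquad x-a\in q\ell W. \tag{2.1}$$
*If $X$ is a Hilbert space, one can require in addition that*
$$(1-q^2)\ell^2\le2\langle x,a\rangle-\|a\|^2. \tag{2.2}$$

*Proof.* If $a=0$, take $\sigma=\sigma_0$ and $\ell=0$. Otherwise fix $\delta\in(0,\|a\|)$ so small that
$$\frac{\|a\|+3\delta}{1-c}\le\frac{\|a\|}{1-q}. \tag{2.3}$$
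The total length of the steps below does not exceed the left-hand side of (2.3), so Lemma 2.2 supplies all the responses that we use.

In the first stage, each step copies the previous move of $e$ and adds a multiple of $a$. Put $v_0:=0$. Given $\sigma_{j-1}$ and $v_{j-1}$ with $\|v_{j-1}\|\le c\delta$, choose $\lambda_j>0$ such that
$$h_j:=v_{j-1}+\lambda_ja\quad\text{satisfies}\quad\|h_j\|=\delta .$$
Then $(1-c)\delta\le\lambda_j\|a\|\le2\delta$. If $\Lambda_j:=\lambda_1+\dots+\lambda_j>1$, we stop. Otherwise we take a response $\sigma_j$ at $\sigma_{j-1}$ to $h_j$ and put $v_j:=e(\sigma_j)-e(\sigma_{j-1})$.

The number $m\ge1$ of steps performed satisfies $m\delta\le\|a\|/(1-c)$ and $0\le(1-\Lambda_m)\|a\|\le2\delta$. Summing the increments gives
$$e(\sigma_m)-p(\sigma_m)=(1-\Lambda_m)a+v_m,$$
a vector of norm at most $3\delta$.

In the second stage we repeatedly take the step $h=e-p$, evaluated at the current point. Each such step multiplies $\|e-p\|$ by at most $c$. These steps therefore have total length at most $3\delta/(1-c)$, and the points converge to some $\sigma$ with $p(\sigma)=e(\sigma)=:x$.

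Let $\ell$ be the total length of the steps of both stages. Then $\|x\|\le\ell$ and $x-a\in c\ell W\subset q\ell W$. Together with (2.3), this proves (2.1).

Now let $X$ be a Hilbert space. Squaring $\|h_j-\lambda_ja\|\le c\delta$ and dividing by $\lambda_j$, we get
$$(1-c^2)\delta^2\lambda_j^{-1}\le2\langle h_j,a\rangle-\lambda_j\|a\|^2 .$$
By the Cauchy–Schwarz inequality, $\sum_{j\le m}\lambda_j^{-1}\ge m^2/\Lambda_m\ge m^2$. Hence
$$(1-c^2)(m\delta)^2\le2\langle p(\sigma_m),a\rangle-\Lambda_m\|a\|^2 .$$
The differences $\ell-m\delta$, $x-p(\sigma_m)$ and $1-\Lambda_m$ are $O(\delta)$, so
$$(1-c^2)\ell^2\le2\langle x,a\rangle-\|a\|^2+O(\delta).$$
Finally, $\|a\|\le\|x\|+\|x-a\|\le2\ell$. For small $\delta$ the error term is thus at most $(q^2-c^2)\ell^2$, and (2.2) follows. □

**Remark 2.4.** (i) The first stage is a discrete, delayed version of the classical strategy of parallel pursuit [14]. The role of the Apollonius ball $\{x\mid\|x-a\|\le q\|x\|\}$ in pursuit games goes back to [10], and a feedback strategy that captures near this ball is given in [6]. Inequality (2.2) places $x$ in this ball and also bounds the length $\ell$ in terms of $x$. We need both facts.

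(ii) The second stage is Nadler's iteration [12]. Its usual estimate is $\|x-a\|\le q\|a\|/(1-q)$, which says nothing about the direction of $x$ when $q>1/2$.

## 3 Openness of the Sum

We first convert (2.1) and (2.2) into an estimate of the angle.

**Lemma 3.1.** *Let $X$ be a Hilbert space, $q\in(0,1)$ and $a\in\operatorname{cone}L\setminus\{0\}$. Suppose that $\|x\|\le\ell$, $x-a\in q\ell W$ and (2.2) holds. Then $x\neq0$ and $x/\|x\|\in L^{\Theta(q)}$. If $\ell=\|x\|$, then $x/\|x\|\in L^{\Theta_0(q)}$. Consequently, $L_q\subset L^{\Theta_0(q)}$.*

*Proof.* By homogeneity we may suppose that $a\in L$. By (2.2), $\langle x,a\rangle\ge1/2$, so $x\ne0$. Put $s:=\|x\|$, $n:=x/s$ and $m:=\sup_{l\in L}\langle n,l\rangle>0$. Since $\langle n,\cdot\rangle\le m$ on $W$, the hypotheses give
$$(1-q^2)\ell^2\le2ms-1,\qquad s\le m(1+q\ell). \tag{3.1}$$

As $s\le\ell$, the first inequality yields $(1-q^2)s^2-2ms+1\le0$. The discriminant is nonnegative, so $m^2\ge1-q^2$, that is, $\arccos m\le\arcsin q$.

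Combining the two inequalities in (3.1) yields
$$(1-q^2)\ell^2-2qm^2\ell+1-2m^2\le0 .$$
Hence $q^2m^4\ge(1-q^2)(1-2m^2)$, or equivalently $m^4\ge(1-q^2)(1-m^2)^2$. Thus $\arccos m\le\arctan((1-q^2)^{-1/4})$.

It remains to consider the case where $q\ge1/\sqrt2$ and $m<1/(2q)$. We show that then $\ell\ne s$ and $q>\sqrt3/2$. From (3.1),
$$(1-q^2)(qs)^2\le(1-q^2)(q\ell)^2<qs-q^2,\qquad qs<\frac{1+q\ell}{2}. \tag{3.2}$$
The first chain implies $(qs-1)\big((1-q^2)qs-q^2\big)<0$. Since $q^2/(1-q^2)\ge1$, we obtain $qs>1$. The last inequality in (3.2) now excludes $\ell=s$. Moreover, (3.2) implies
$$(q\ell-1)\big((1-q^2)q\ell-q^2+\tfrac12\big)<0 .$$
As $q\ell>1$, it follows that $1-q^2<q^2-\frac12$, so $q>\sqrt3/2$.

For the last assertion, write $n\in L_q$ as the limit of vectors $x_i\in a_i+qW$ with $a_i\in\operatorname{cone}L$. For large $i$, the case just proved applies with $\ell=\|x_i\|$ and with $q/\|x_i\|$ in place of $q$. We conclude by the continuity of $\Theta_0$. □

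The main result follows. It requires no convexity of $\operatorname{cone}L$ or $\operatorname{cone}M$.

**Theorem 3.2.** *Let $F,G:X\rightrightarrows Y$, $(\overline x,\overline y)\in\operatorname{Gr}F$, $(\overline x,\overline z)\in\operatorname{Gr}G$, $0<\beta<\alpha$ and $\gamma,r>0$. Put*
$$U:=B(\overline x,r)\times B(\overline y,r),\quad V:=B(\overline x,r)\times B(\overline z,r),\quad \overline w:=\overline y+\overline z,\quad q_0:=\beta/\alpha .$$
*Suppose that:*

(a) *$\operatorname{Gr}F\cap\operatorname{cl}U$ and $\operatorname{Gr}G\cap\operatorname{cl}V$ are closed;*

(b) *$F$ is $(\alpha,\gamma)$-directionally open with respect to $(L,M)$ and $K$ at every point of $\operatorname{Gr}F\cap U$, and $\varepsilon$ is a radius of openness at $(\overline x,\overline y)$;*

(c) *$G$ is $\beta$-directionally Aubin continuous with respect to $S_X$ and $M$ at every point of $\operatorname{Gr}G\cap V$.*

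*Then, for $0<\rho<\min\{\varepsilon,r,r/(\alpha+\gamma)\}$, the inclusion*
$$B(\overline w,(\alpha-\beta)\rho)\cap(\overline w-\operatorname{cone}M)\subset(F+G)\big(B(\overline x,\rho)\cap(\overline x+\operatorname{cone}L')\big)+K\cap B(0,\gamma\rho) \tag{3.3}$$
*holds in each of the following cases:*

(i) *$L'=L_\infty$;*

(ii) *$q_0<1/2$ and $L'=L_t$ with $t>q_0/(1-2q_0)$;*

(iii) *$X$ is a Hilbert space and $L'=L_t\cap L^\psi$ with $t>q_0/\sqrt{1-q_0^2}$ and $\psi>\Theta(q_0)$;*

(iv) *$Y=\mathbb R$, $M=S_Y$, $G$ is a $\beta$-Lipschitz function on $B(\overline x,r)$, and $L'=L_t$ with $t>q_0$.*

*Proof.* We may take $\overline x=0$. Fix $w$ in the left-hand side of (3.3). Choose $q\in(q_0,1)$ so close to $q_0$ that $\|w-\overline w\|<\alpha(1-q)\rho$ and that the strict inequalities of the case under consideration hold with $q$ in place of $q_0$. The openness of $F$ at $(0,\overline y)$ provides $a\in\operatorname{cone}L$ and $k_0\in K$ with
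$$w-\overline z-k_0\in F(a),\qquad\|a\|<(1-q)\rho,\qquad\|k_0\|<\gamma(1-q)\rho . \tag{3.4}$$
If $a=0$ we are done, so let $a\neq0$.

*Cases (i)–(iii).* Fix $c\in(q_0,q)$ and let $d$ be the distance on $X\times Y\times X\times Y$ given by the norm
$$\|(p,z,e,k)\|:=\max\Big\{\|p\|,\frac{\|z\|}{\alpha c},\frac{\|e\|}{c},\frac{\|k\|}{\gamma c}\Big\}.$$
Put $\sigma_0:=(0,\overline z,a,k_0)$. Let $\Sigma$ be the set of all $\sigma=(p,z,e,k)$ such that
$$z\in G(p),\qquad k\in K,\qquad y:=w-z-k\in F(e),\qquad d(\sigma,\sigma_0)\le\rho .$$
By (3.4), every such point satisfies
$$\|p\|\le\rho,\quad\|z-\overline z\|\le\alpha c\rho,\quad\|e\|<\rho,\quad\|k\|<\gamma\rho,\quad\|y-\overline y\|<(\alpha+\gamma)\rho . \tag{3.5}$$
Thus $(e,y)\in U$ and $(p,z)\in V$, and $\Sigma$ is complete by (a).

We check (S) with $R=\rho$ for the coordinate maps $p$ and $e$. Let $d(\sigma,\sigma_0)<\rho$ and let $h\ne0$ be small. Hypothesis (c), with $\tau=\alpha c\|h\|/\beta>\|h\|$, gives $z'\in G(p+h)$ such that
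$$z'-z\in\operatorname{cone}M,\qquad\|z'-z\|<\alpha c\|h\| .$$
We apply (b) at $(e,y)$ to the point $y-(z'-z)$. This gives $e'\in e+\operatorname{cone}L$ and $k'\in K$ such that
$$y-(z'-z)-k'\in F(e'),\qquad\|e'-e\|<c\|h\|,\qquad\|k'\|<\gamma c\|h\| .$$
Then $e'-e\in c\|h\|W$, and $(p+h,z',e',k+k')\in\Sigma$ is a response to $h$.

Lemma 2.3 now provides $(x,z,x,k)\in\Sigma$ and $\ell$ satisfying (2.1), and also (2.2) in case (iii). By (3.5),
$$w\in(F+G)(x)+k,\qquad\|x\|<\rho,\qquad k\in K\cap B(0,\gamma\rho).$$
It remains to show that $x\in\operatorname{cone}L'$, knowing that $x\in\operatorname{cone}L+q\ell W$.

In case (i) this is immediate. In case (ii) we have $\|x\|\ge\|a\|-q\ell\ge(1-2q)\ell$, so $q\ell\le t\|x\|$. In case (iii), (2.2) gives
$$(1-q^2)\ell^2\le\|x\|^2-\|x-a\|^2\le\|x\|^2,$$
so again $q\ell\le t\|x\|$, while $x/\|x\|\in L^\psi$ by Lemma 3.1.

*Case (iv).* Here we use damped corrections, so that the residual never changes sign. Write $g$ for $G$ and put $\alpha':=\beta/q<\alpha$. Let $\Sigma$ be the set of triples $(x,y,k)\in\operatorname{Gr}F\times K$ at distance at most $q\rho$ from $\sigma_0:=(a,w-\overline z-k_0,k_0)$ in the norm
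$$\max\{\|x\|,\ |y+k|/\alpha',\ |k|/\gamma\}.$$
By (3.4), these triples satisfy $\|x\|<\rho$, $|k|<\gamma\rho$ and $|y-\overline y|<(\alpha+\gamma)\rho$. In particular, $\Sigma$ is complete. Applying (b) to the point $y+\alpha'h\in B(y,\alpha|h|)$, we see that (S) holds with
$$Z=\mathbb R,\qquad p=(y+k)/\alpha',\qquad e=x,\qquad c=1,\qquad R=q\rho .$$

Given $\sigma_j=(x_j,y_j,k_j)$, put $\Delta_j:=w-y_j-k_j-g(x_j)$ and let $\sigma_{j+1}$ be a response to $h_j:=\Delta_j/(2\alpha')$. We have $|\Delta_0|\le\beta\|a\|$ and
$$\big|\Delta_{j+1}-\tfrac12\Delta_j\big|=|g(x_{j+1})-g(x_j)|\le\beta|h_j|=\tfrac q2|\Delta_j| .$$
Hence all the $\Delta_j$ have the same sign, and $|\Delta_{j+1}|\le\frac{1+q}2|\Delta_j|$. The total length of the steps is at most $q\|a\|/(1-q)<R$, so Lemma 2.2 justifies the construction by induction.

The points $\sigma_j$ converge to some $(x,y,k)\in\Sigma$ with $w=y+k+g(x)$. Since the steps have a common sign,
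$$\sum_j|h_j|=\Big|\sum_jh_j\Big|=\frac{|g(x)-g(0)|}{\alpha'}\le q\|x\| .$$
Therefore $x\in a+q\|x\|W$, and $x\in\operatorname{cone}L_t$. □

**Corollary 3.3.** *Let $F,G:X\rightrightarrows Y$ have locally closed graphs, let $0<\beta<\alpha$ and $\gamma>0$, and let $L'$ be as in one of the cases (i)–(iii) of Theorem 3.2. In particular, one can take $L'=L$ if $\operatorname{cone}L$ is convex.*

(i) *If $F$ and $G$ have the properties in Definition 1.1 (i) and (ii), respectively, at every point of their graphs, then $F+G$ is $(\alpha-\beta,\gamma)$-directionally open with respect to $(L',M)$ and $K$ at every point of its graph.*

(ii) *If they have these properties around $(\overline x,\overline y)$ and $(\overline x,\overline z)$, and $(F,G)$ is locally sum-stable around $(\overline x,\overline y,\overline z)$, then the same conclusion holds around $(\overline x,\overline y+\overline z)$.*

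*Proof.* For (i), decompose the given point of $\operatorname{Gr}(F+G)$ and apply Theorem 3.2. For (ii), the numbers $r$ and $\varepsilon$ in Theorem 3.2 can be chosen independently of the triple $(x,y,z)$ near $(\overline x,\overline y,\overline z)$ with $y\in F(x)$ and $z\in G(x)$. By sum-stability, every point of $\operatorname{Gr}(F+G)$ near $(\overline x,\overline y+\overline z)$ comes from such a triple. □

**Remark 3.4.** When $\operatorname{cone}L$ is convex, this doubles the openness constant of [11, Theorem 3.3 and Corollary 3.6], keeps the same $\gamma$, and removes the convexity of $\operatorname{cone}M$. The constant $\alpha-\beta$ cannot be improved, as $F(x)=\alpha x$ and $G(x)=-\beta x$ on $\mathbb R$ show for $K=\{0\}$.

## 4 Necessity of the Enlargement

The converse results all come from one construction, in which the output space is $\mathbb R$ and the perturbation is linear.

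**Proposition 4.1.** *Let $q\in(0,1)$, $a,b_1,\dots,b_N\in L$ and $s_1,\dots,s_N\ge0$. Put $u:=a+\sum_is_ib_i$ and $s:=\sum_is_i$, and suppose that $s<q\|u\|$. Then there are $F:X\rightrightarrows\mathbb R$ with closed graph containing $(0,0)$, and $x^*\in X^*$ with $\|x^*\|=q$, such that:*

(i) *$F$ is $1$-open with respect to $L$ at every point of its graph, with infinite radius if $N=1$;*

(ii) *for each integer $j\ge1$, every solution of $2^{-j}\in F(x)+\langle x^*,x\rangle$ is a positive multiple of $u$.*

*Proof.* Put $\kappa:=q\|u\|>s$ and choose $x^*$ of norm $q$ with $\langle x^*,u\rangle=\kappa$. Let $\nu:=(\kappa+s)/(\kappa-s)\ge1$ and fix $\mu>0$ such that
$$(\kappa+s)\nu\mu\le\tfrac14,\qquad(1+\kappa+s+\nu)\mu\le\tfrac14 . \tag{4.1}$$
Put $w_j:=2^{-j}$ and $\Omega:=\{w_j\mid j\ge1\}$. The intervals $I_j:=[\frac34w_j,\frac54w_j]$ are disjoint. Define a $1$-Lipschitz function $\varphi:\mathbb R\to[0,\infty)$ by
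$$\varphi(y):=\min\{\mu w_j,\ \tfrac14w_j-|y-w_j|\}\quad\text{for }y\in I_j,$$
and $\varphi:=0$ outside these intervals.

Let $P$ be the set of all $(\xi,\eta,y)\in[0,1]\times\mathbb R^N\times\mathbb R$ such that
$$0\le\eta_i\le s_i\xi\ \text{ for all }i,\qquad\xi\ge\varphi(y),\qquad h:=s\xi-\sum_i\eta_i\le\operatorname{dist}(y+\kappa\xi,\Omega). \tag{4.2}$$
We define
$$\operatorname{Gr}F:=\Big\{\Big(\xi a+\sum_i\eta_ib_i,\ y\Big)\ \Big|\ (\xi,\eta,y)\in P\Big\}.$$
This set contains $(0,0)$. It is closed, because $P$ is closed and $(\xi,\eta)$ is bounded on $P$.

We first prove (ii). Let $(\xi,\eta,y)\in P$ represent a point $(x,y)$ with $y+\langle x^*,x\rangle=w_j$. Since $\|x-\xi u\|\le h$, (4.2) gives
$$h\le|y+\kappa\xi-w_j|=|\langle x^*,\xi u-x\rangle|\le qh .$$
Thus $h=0$ and $x=\xi u$. If $\xi=0$, then $y=w_j$, which contradicts $\xi\ge\varphi(y)$.

For (i), fix $(\xi,\eta,y)\in P$ and $y'\in\mathbb R$, and put $\Delta:=|y'-y|$. If $N>1$ and $h>0$, we suppose that $\Delta\le h/N$; otherwise $y'$ is arbitrary. It suffices to find a point of $P$ with last coordinate $y'$ by increasing only one of $\xi,\eta_1,\dots,\eta_N$, and by at most $\Delta$.

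Suppose that $\xi\ge\varphi(y')$. Choose $i$ with $s_i\xi-\eta_i\ge h/N$ and increase $\eta_i$ by $\min\{h,\Delta\}$. The new value of $h$ is $\max\{h-\Delta,0\}\le\operatorname{dist}(y'+\kappa\xi,\Omega)$, so (4.2) holds.

Suppose now that $\xi<\varphi(y')$. Then $y'\in I_j$ for some $j$. We keep $\eta$ and look for $\xi'$ such that
$$\varphi(y')\le\xi'\le\min\{\nu\mu w_j,\ \xi+\Delta\},\qquad|y'+\kappa\xi'-w_j|\ge s\xi' . \tag{4.3}$$
Any such $\xi'$ gives a point $(\xi',\eta,y')\in P$. Indeed, by (4.1) we have $\xi'\le1$, and the other points of $\Omega$ are at distance at least $w_j/4\ge(\kappa+s)\xi'$ from $y'$. Hence $\operatorname{dist}(y'+\kappa\xi',\Omega)\ge s\xi'$, while the new value of $h$ is at most $s\xi'$.

If $|y'-w_j|\ge(\kappa+s)\mu w_j$, take $\xi':=\varphi(y')$. Then $\xi'\le\mu w_j$ and $\xi'\le\varphi(y)+\Delta\le\xi+\Delta$, so (4.3) holds.

If $|y'-w_j|<(\kappa+s)\mu w_j$, take $\xi':=\nu\mu w_j$. Since $(\kappa-s)\xi'=(\kappa+s)\mu w_j$, we have $y'+\kappa\xi'-w_j\ge s\xi'$. Moreover, $\varphi(y)\le\xi<\mu w_j$ implies $|y-w_j|>(\frac14-\mu)w_j$. By (4.1),
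$$\Delta>\big(\tfrac14-\mu-(\kappa+s)\mu\big)w_j\ge\xi' .$$
Thus (4.3) holds in this case too. □

We can now describe the directions needed in the scalar case.

**Theorem 4.2.** *Let $L'\subset S_X$ be closed, $0<\beta<\alpha$ and $q:=\beta/\alpha$. Consider the following property:*

(P) *whenever $F:X\rightrightarrows\mathbb R$ has closed graph and is $\alpha$-open with respect to $L$ at every point of it, and $g:X\to\mathbb R$ is $\beta$-Lipschitz, the map $F+g$ is $(\alpha-\beta)$-open with respect to $L'$ at every point of its graph.*

*Then (P) implies $L_q\subset L'$. This remains true if (P) is required only for linear $g$, and with some positive constant, depending on the maps and the point, in place of $\alpha-\beta$.*

*Conversely, (P) holds if $L_t\subset L'$ for some $t>q$. If $X$ is finite dimensional, then (P) holds if and only if $L_q\subset L'$.*

*Proof.* Suppose that the weak form of (P) holds. For $u$, $F$ and $x^*$ as in Proposition 4.1, apply it to $\alpha F$ and $\alpha x^*$ at $(0,0)$. For large $j$, the inclusion in Proposition 4.1 (ii) has a solution in $\operatorname{cone}L'$. Hence $u/\|u\|\in L'$.

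Let $n\in L_q$. Write $n=\lim n_i$, where $n_i=\tau_ia_i+v_i$ with $\tau_i\ge0$, $a_i\in L$ and $v_i\in q\operatorname{conv}(L\cup\{0\})$. Fix $\theta\in(0,1)$. For large $i$ we have $\tau_i>0$ and
$$\|\tau_ia_i+\theta v_i\|\ge\|n_i\|-(1-\theta)q>\theta .$$
Then $u:=a_i+\theta v_i/\tau_i$ has the form required in Proposition 4.1, with $s\le\theta q/\tau_i<q\|u\|$. Its direction therefore belongs to $L'$. Since $\|\tau_iu-n_i\|\le1-\theta$ and $L'$ is closed, letting $i\to\infty$ and $\theta\to1$ gives $n\in L'$.

The converse for $t>q$ is Theorem 3.2 (iv).

Finally, let $X$ be finite dimensional, $(\overline x,\overline w)\in\operatorname{Gr}(F+g)$, $\rho$ small and $|w-\overline w|<(\alpha-\beta)\rho$. Choose $\rho'<\rho$ for which the same inequality holds. For every $t>q$, Theorem 3.2 (iv) gives a solution of $w\in(F+g)(x)$ in $B(\overline x,\rho')\cap(\overline x+\operatorname{cone}L_t)$. The sets $\operatorname{cone}L_t$ are closed, and $\bigcap_{t>q}L_t=L_q$ because $W$ is bounded. A cluster point of these solutions as $t\downarrow q$ is thus a solution in $B(\overline x,\rho)\cap(\overline x+\operatorname{cone}L_q)$. □

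**Example 4.3.** Let $X=\mathbb R^n$ with the Euclidean norm, and let $L$ consist of the coordinate vectors and their opposites. Openness with respect to $L$ means that nearby values can be attained by changing a single coordinate. Here $W$ is the $\ell_1$ unit ball, and
$$\operatorname{cone}L_q=\Big\{x\ \Big|\ \min_k\sum_{i\ne k}|x_i|\le q\|x\|\Big\}.$$
By Theorem 4.2, an arbitrarily small linear perturbation can force all the coordinates to change. Nevertheless, one coordinate can always be made to dominate the others in exactly this sense.

The last result shows that the convexity in Corollary 3.3 and the angles in Theorem 3.2 are needed even when $F$ is uniformly open.

**Theorem 4.4.** *Let $0<\beta<\alpha$ and $q:=\beta/\alpha$.*

(i) *Suppose that $\operatorname{cone}L$ is not convex. Then there are $x^*\in X^*$ of norm $\beta$ and $F:X\rightrightarrows\mathbb R$ with closed graph containing $(0,0)$ with the following properties: $F$ is $\alpha$-open with respect to $L$, with infinite radius, at every point of its graph, but $F+x^*$ is not open at $(0,0)$ with respect to $L$ with any positive constant.*

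(ii) *Suppose that $X$ is a Hilbert space of dimension at least two and $0\le\psi<\Theta_0(q)$. Then there are a two-point set $L$ and $F$, $x^*$ as in (i) such that $F+x^*$ is not open at $(0,0)$ even with respect to $L^\psi$.*

*Proof.* We use Proposition 4.1 with $N=1$ and multiply both maps by $\alpha$. It suffices to find $a,b\in L$ and $s>0$ such that $s<q\|a+sb\|$ and $a+sb$ lies outside $\operatorname{cone}L$, respectively outside $\operatorname{cone}L^\psi$.

(i) The cone generated by $L$ is closed and not convex, so it contains the endpoints of an open segment that it does not meet. These endpoints are linearly independent. If $a$ and $b$ are their normalizations, then $a+sb\notin\operatorname{cone}L$ for all $s>0$, and any small $s$ will do.

(ii) Fix $\chi\in(\psi,\Theta_0(q))$. If $q\le1/\sqrt2$, take orthonormal vectors $a,b$ and $s=\tan\chi$. Then $s/\|a+sb\|=\sin\chi<q$, and $a+sb$ makes the angles $\chi$ and $\pi/2-\chi\ge\chi$ with $a$ and $b$.

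If $q>1/\sqrt2$, take unit vectors $a,b$ at angle $2\chi$ and $s=1$. Then $q\|a+b\|=2q\cos\chi>1$, and $a+b$ makes the angle $\chi$ with both vectors. In either case we put $L:=\{a,b\}$. □

**Remark 4.5.** (i) In [11] the cone $K$ is assumed to be proper. To meet this requirement, take the Euclidean plane as $Y$, $M=S_Y$ and $K=\{0\}\times[0,\infty)$, and replace the two maps by $F(x)\times\mathbb R$ and $(\langle x^*,x\rangle,0)$. This pair is locally sum-stable, since its second map is single-valued and continuous. Theorem 4.4 (i) thus shows that the convexity of $\operatorname{cone}L$ has to be added to the hypotheses of [11, Theorems 3.3 and 3.4, Corollary 3.6]. It is already assumed in their application to optimality conditions, [11, Theorem 3.9].

(ii) For scalar maps on a Hilbert space and single-valued Lipschitz perturbations, the optimal angle is $\Theta_0(\beta/\alpha)$ for all $\beta<\alpha$. This follows from Theorem 3.2 (iv), the inclusion $L_t\subset L^{\Theta_0(t)}$ for $t<1$, and Theorem 4.4 (ii). In particular, an angle smaller than $\pi/3$ always suffices in this case.

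(iii) For general maps on a Hilbert space, Theorems 3.2 (iii) and 4.4 (ii) show that the optimal angle is $\Theta_0(\beta/\alpha)$ when $\beta/\alpha\le\sqrt3/2$. For larger ratios it lies between $\Theta_0(\beta/\alpha)$ and $\Theta(\beta/\alpha)$, and we have not determined its exact value.
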